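# What Is a Rejected Response Worth? Optimal Rates for Reward Learning from Chosen Responses and Self-Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference dataset becomes a demonstration dataset when its rejected responses are deleted. Li et al. (2024) observed that a model trained on the remaining data, together with its own generations, can still separate chosen from rejected responses. We determine how much the deletion costs.

Consider $2^d$ candidate Bradley–Terry rewards, $n$ chosen responses, and $N$ fresh samples from the model that produced the original pairs. For predicting which response is preferred, the minimax excess error is $\Theta(\sqrt{d/n}+(d/N)^{1/3})$. Self-generation therefore matches the rate of the complete dataset exactly when about $\sqrt{n/d}$ responses or more are generated per demonstration.

For predicting preference probabilities, self-generation cannot replace the rejected responses. With rewards in $[0,R]$ and $\varepsilon=d/n$, the minimax squared Hellinger error is $\Theta(\min\{\varepsilon^{1/4},\sqrt\varepsilon\log(1+e^R\sqrt\varepsilon)\})$ for every $N\ge 3n$, against $\Theta(\varepsilon)$ with complete pairs. We also prove that two rewards distinguishable from $n$ pairs are distinguishable from $O(n^4)$ chosen responses, and that the exponent 4 is optimal.

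## 1 Introduction

Reward models for language model alignment are usually fitted to pairs, each consisting of a chosen and a rejected response. Li et al. (2024) proposed to learn rewards from demonstrations as well, using inverse reinforcement learning (IRL). Their algorithms contrast each demonstration with a self-generated response, as does self-play fine-tuning (SPIN; Chen et al., 2024).

Their Example 2 suggests a statistical problem. They keep only the chosen responses of a preference dataset, train on them, and test on complete pairs. The trained models favor chosen over rejected responses, although they never saw a rejected one. Their theory concerns convergence to stationary points and does not address this effect.

In this experiment a demonstration is the winner of a comparison whose loser is hidden. A self-generated response is only an imperfect substitute for the loser, since nobody compared it with the demonstration. This leads to our question:

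> **To what extent can self-generated responses replace the rejected responses of a preference dataset?**

**Contribution of this work.** We answer the question up to universal constants when the learner can sample from the model that produced the pairs. Table 1 gives the rates.

- **Ranking survives the deletion, at a price in generation.** Excess ranking error $\alpha$ requires $\Theta(d/\alpha^2)$ human choices, as it does with complete pairs, and $\Theta(d/\alpha^3)$ generations. With one generation per demonstration, the best rate is $(d/n)^{1/3}$.
- **Preference probabilities become harder to learn.** We find the minimax rate for every reward range. It is attained with three generations per demonstration, and complete knowledge of the generator does not improve it. Whenever $R\le(n/d)^{1/4}$, it is attained by the IRL objective with its partition function computed from just two samples.
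- **The worst-case exchange rate is a fourth power.** The upper bound holds for best-of-$k$ selection with any atomless additive noise. Its constant does not depend on $k$, the noise, the reward range or the number of responses.

| Data | Excess ranking error | Squared Hellinger error |
|---|---|---|
| $n$ complete pairs | $\sqrt\varepsilon$ | $\varepsilon$ |
| $n$ chosen responses, $N$ generations | $\sqrt\varepsilon+(d/N)^{1/3}$ | $\min\{\varepsilon^{1/4},\sqrt\varepsilon\log(1+e^R\sqrt\varepsilon)\}$ |

*Table 1: Minimax rates for $2^d$ rewards, with $\varepsilon=d/n$. The first row is classical. The ranking column allows any reward range. The last entry assumes $N\ge3n$.*

To our knowledge, no minimax rates were previously known for this problem. Appendix A discusses the closest work.

**Notations.** Prompts $x$ and responses $y$ range over finite sets. The prompt distribution is $\rho$ and the reference policy is $\pi_{\rm ref}$. We write $\bar{\mathbb E}$ for expectation over $x\sim\rho$ and independent $y,z\sim\pi_{\rm ref}(\cdot|x)$, and set $\Delta f=f(x,y)-f(x,z)$. The logistic function is $\sigma$. We use $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that ${\rm TV}^2\le H^2\le\min\{2{\rm TV},D_{\rm KL},\chi^2\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

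## 2 Preliminaries

**Preference data.** Given $x\sim\rho$, two responses are drawn independently from $\pi_{\rm ref}(\cdot|x)$. One is chosen according to the Bradley–Terry model with reward $r$. The resulting triple has law
$$P_r(x,y_w,y_l)=2\rho(x)\,\pi_{\rm ref}(y_w|x)\,\pi_{\rm ref}(y_l|x)\,\sigma\big(r(x,y_w)-r(x,y_l)\big).$$

**Demonstration data.** Deleting $y_l$ leaves the law
$$W_r(x,y)=2\rho(x)\,\pi_{\rm ref}(y|x)\,b_r(x,y),\qquad b_r(x,y)=\mathbb E_{z\sim\pi_{\rm ref}(\cdot|x)}\,\sigma\big(r(x,y)-r(x,z)\big).\tag{1}$$
The function $b_r$ is the Borda score. At each prompt it is a strictly increasing function of $r(x,y)$.

**Learners.** The learner knows a class $\mathcal R$ with $|\mathcal R|\le2^d$ that contains the true reward $r^*$. It receives $n\ge d\ge1$ independent demonstrations $(x_i,y_i)\sim W_{r^*}$. It may then draw at most $N$ responses from $\pi_{\rm ref}$, at adaptively chosen prompts. It outputs any reward function $s$. We put $\varepsilon=d/n$.

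**Losses.** Let $A_r=2\sigma(\Delta r)-1=\tanh(\Delta r/2)$. Define
$${\rm Rank}(s)=\tfrac12\bar{\mathbb E}\big[|A_{r^*}|-A_{r^*}\operatorname{sgn}\Delta s\big],\qquad {\rm Cal}(s)=H^2(P_{r^*},P_s).$$
The first is the accuracy of $r^*$ on a test pair minus that of $s$, with ties broken by a fair coin. The second measures the error in the predicted preference probabilities, and we call it the calibration loss.

The *minimax risk* is the expected loss of the best learner against the worst $(\rho,\pi_{\rm ref},r^*)$, maximized over the prompt set, the response set and $\mathcal R$.

**Discussion.** Some access to the generator of the pairs is necessary. Without it, any demonstration law could be explained by a constant reward and a generator equal to that law. Our access model fits the common practice of sampling candidates from a model and keeping the selected one for supervised fine-tuning.

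## 3 Reward Learning without Rejected Responses

We develop three estimators and then state their optimality. The proofs are in Appendix B.

### 3.1 Inverse RL with a two-sample partition function

After its lower-level problem is solved, the formulation of Li et al. (2024) maximizes
$$\mathbb E_{(x,y)\sim W_{r^*}}\Big[r(x,y)-\log\mathbb E_{z\sim\pi_{\rm ref}(\cdot|x)}e^{r(x,z)}\Big],\tag{2}$$
where we absorb the temperature into $r$. Over all functions, (2) is maximized by $\log b_{r^*}$, which ranks correctly. Over a restricted class it can rank incorrectly, even when the class contains $r^*$.

**Example 1.** Take linear rewards $\langle\theta,\phi(x,y)\rangle$ with $\theta\in\mathbb R^2$, and let $\sigma(\theta_1^*)=0.9$ and $\sigma(\theta_2^*)=0.85$. The first prompt has two responses, with features $0,e_1$ and reference probabilities $0.5,0.5$. The second has features $0,e_2$ and probabilities $0.1,0.9$.

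By (1), the maximizer of (2) has $e^{\theta_1}=7/3<107/37=e^{\theta_2}$, although $\theta_1^*>\theta_2^*$. Now add a third prompt, of small probability, whose responses have features $e_1,e_2$. By strict concavity the maximizer moves only slightly, so it misranks this prompt. ∎

The bias disappears if the partition function is computed from exactly two samples.

**Lemma 3.1.** *Let $(x,y)\sim W_{r^*}$, and draw $z_1,z_2$ independently from $\pi_{\rm ref}(\cdot|x)$. For every $r$,*
$$\ell(r):=\mathbb E\big[r(x,y)-\log(e^{r(x,z_1)}+e^{r(x,z_2)})\big]=\mathbb E_{P_{r^*}}\log\sigma\big(r(x,y_w)-r(x,y_l)\big).$$

The right side is the usual reward-model objective for complete pairs. The identity is an instance of loss factorization (Patrini et al., 2016).

> **Algorithm 1: Two-sample reward learning**
>
> 1. **Data sample:** Generate $z_{i1},z_{i2}$ at each $x_i$.
> 2. **Output:** $\hat r\in\arg\max_{r\in\mathcal R}\sum_i\big[r(x_i,y_i)-\log(e^{r(x_i,z_{i1})}+e^{r(x_i,z_{i2})})\big]$.

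### 3.2 Removing the dependence on the reward range

The objective of Algorithm 1 becomes noisy when rewards are large. A comparison of quantiles avoids this, and it works in a more general model.

In *best-of-$k$ selection*, $k\ge2$ candidates $z_1,\dots,z_k$ are drawn independently from $\pi_{\rm ref}(\cdot|x)$. The *$r$-winner* maximizes $r(x,z_i)+G_i$, where the noises $G_i$ are i.i.d., atomless and independent of the prompt and candidates. Here $P_r$ denotes the law of the prompt, all candidates and the winning index, and $W_r$ the law of the prompt and the winner. Taking $k=2$ and Gumbel noise recovers Section 2, apart from an independent uniform index that affects no distance.

For rewards $r,s$, put $h=r-s$. Let $y^\circ$ be the $r$-winner among $\lfloor k/2\rfloor$ fresh candidates at $x$, and define
$$u_{r,s}(x,y)=\Pr\big(h(x,y^\circ)\le h(x,y)\big).$$

**Lemma 3.2.** *For every $k\ge2$, every atomless noise law and all rewards $r,s$,*
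$${\rm TV}(P_r,P_s)^2\le12\big(\mathbb E_{W_r}u_{r,s}-\mathbb E_{W_s}u_{r,s}\big)\le12\,{\rm TV}(W_r,W_s).$$

The middle expression can be estimated by simulation when the noise law is known.

> **Algorithm 2: Quantile matching**
>
> 1. **Data sample:** Generate $k+\lfloor k/2\rfloor$ candidates and noises at each $x_i$. For each $r$, let $y_i^r$ be the $r$-winner among the first $k$, and $y_i^{\circ r}$ the $r$-winner among the rest.
> 2. **Compare:** With $h=r-s$, set
> $$S(r,s)=\frac1n\sum_i\Big[\mathbf 1\{h(x_i,y_i^{\circ r})\le h(x_i,y_i^r)\}-\mathbf 1\{h(x_i,y_i^{\circ r})\le h(x_i,y_i)\}\Big].$$
> 3. **Output:** $\hat r\in\arg\min_{r\in\mathcal R}\max_{s\in\mathcal R}S(r,s)$.

We now return to Bradley–Terry pairs. The next construction changes many comparisons while preserving all but two Borda scores.

**Lemma 3.3.** *Let $T\ge2$ be an integer and $0<q\le1/(2T)$. There are a single-prompt reference policy and rewards $r,s$ with values in $[0,\,2\log(1/q)+2T]$ such that*
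$$H^2(P_r,P_s)\ge\frac{Tq^2}{(32e)^2},\qquad H^2(W_r,W_s)\le128\,q^4.$$

Testing between two given laws with constant error takes $\Theta(1/H^2)$ samples. Lemma 3.2, and Lemma 3.3 with $q=1/(2T)$, therefore give the exchange rate.

**Corollary 3.1.** *For all $r,s$, we have $H^2(W_r,W_s)\ge \big(H^2(P_r,P_s)\big)^4/2304$. Thus, for known $\rho$ and $\pi_{\rm ref}$, two rewards distinguishable from $n$ pairs are distinguishable from $O(n^4)$ chosen responses. There are rewards for which $O(n)$ pairs suffice and $\Omega(n^4)$ chosen responses are necessary.*

### 3.3 Ranking via repeated self-generation

For ranking, only the comparisons on which two rewards disagree matter. We weight these by their margin:
$$\psi_{r,s}(x,y,z)=\tfrac12\big(A_r-|A_r|\operatorname{sgn}\Delta s\big)\in[-1,1].$$
This function is antisymmetric in $(y,z)$. It has the sign of $\Delta r$ wherever it is nonzero, and $\bar{\mathbb E}|\psi_{r^*,s}|={\rm Rank}(s)$. Define
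$$e_s(x,y)=\mathbb E_{z\sim\pi_{\rm ref}(\cdot|x)}|\psi_{r^*,s}(x,y,z)|,\qquad \eta_s=(\bar{\mathbb E}\,e_s^2)^{1/2}\ge{\rm Rank}(s).$$

**Lemma 3.4.** *Let $(x,y)\sim W_{r^*}$, generate $z_1,\dots,z_m$ at $x$, and set $Z^{r,s}=\frac1m\sum_j\psi_{r,s}(x,y,z_j)$. For all $r,s$,*
$$\mathbb EZ^{r,r^*}\le0,\qquad \mathbb EZ^{r^*,s}\ge\frac{\eta_s^2}{8},\qquad \mathbb E(Z^{r^*,s})^2\le2\eta_s^2+\frac{2\eta_s}{m}.$$

One can read $Z^{r,s}$ as the payoff of a bet by $r$ against $s$. No reward profits against $r^*$ in expectation, while $r^*$ profits against every reward that misranks. Additional generations reduce the variance of the bet.

> **Algorithm 3: Ranking by betting**
>
> 1. **Data sample:** Generate $m$ responses at each $x_i$ and form $Z_i^{r,s}$.
> 2. **Compare:** With $\lambda=\frac1{64}\min\{1,(m^2\varepsilon)^{1/3}\}$, set $V(r,s)=\sum_i\log(1+\lambda Z_i^{r,s})$.
> 3. **Output:** $\hat r\in\arg\min_{s\in\mathcal R}\max_{r\in\mathcal R}V(r,s)$.

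### 3.4 Minimax theory

We first record the classical benchmark.

**Proposition 3.1.** *With $n$ complete pairs, the minimax risks are $\asymp\sqrt\varepsilon$ for ${\rm Rank}$ and $\asymp\varepsilon$ for ${\rm Cal}$. The lower bounds hold with rewards in $[0,1]$ and with $\rho,\pi_{\rm ref}$ known.*

Our main results are the following two theorems.

**Theorem 3.1 (Ranking).** *For all $n,N\ge d$, the minimax risk for ${\rm Rank}$ from $n$ chosen responses and $N$ generations is*
$$\asymp\ \sqrt{d/n}+(d/N)^{1/3}.$$
*Algorithm 3 attains it using $\min\{n,N\}$ demonstrations and $m=\max\{1,\lfloor N/n\rfloor\}$.*

**Theorem 3.2 (Calibration).** *Restrict the rewards in $\mathcal R$ to $[0,R]$, where $1\le R\le\infty$. For all $n\ge d$ and $N\ge3n$, the minimax risk for ${\rm Cal}$ from $n$ chosen responses and $N$ generations is*
$$\asymp\ \min\Big\{\varepsilon^{1/4},\ \sqrt\varepsilon\,\log\big(1+e^R\sqrt\varepsilon\big)\Big\}.$$
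*Algorithm 2 attains the first expression and Algorithm 1 the second. The lower bound holds even if $\rho$ and $\pi_{\rm ref}$ are known.*

## 4 Discussions

**How much to generate.** The two losses call for different budgets. For ranking, the rate keeps improving until there are about $\sqrt{n/d}$ generations per demonstration. For calibration, it stops improving at three.

**Three calibration regimes.** For large $R$, the rate in Theorem 3.2 is:

- $(d/n)^{1/4}$ while $n/d\le R^4$;
- $R\sqrt{d/n}$ for $R^4\le n/d\le e^R$;
- $e^Rd/n$ once $n/d\ge e^{2R}$.

The logarithm in the theorem interpolates between the last two. An asymptotic analysis at fixed $R$ would see only the final regime, in which one pair is worth $e^R$ chosen responses in the worst case.

**Comparison to IRL and SPIN.** The methods of Li et al. (2024) and Chen et al. (2024) aim to reproduce the demonstrator. Our target is the reward by which the demonstrations were selected, and Example 1 shows that the two targets can rank differently. Theorem 3.1 also applies to one round of those methods, with one reference sample per demonstration. In the worst case, no choice of training loss improves on $(d/n)^{1/3}$ there.

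**Computational costs.** All three algorithms use one round of generation and no policy optimization. The objective of Algorithm 1 is concave for linear rewards. Algorithms 2 and 3 compare all pairs of rewards, and we do not claim that they are efficient for large classes.

## 5 Conclusions and Limitations

Enough self-generation replaces the rejected responses for ranking. For preference probabilities, a gap remains however much is generated. We determined both costs up to universal constants.

The results assume a finite, well-specified class and sampling access to the generator of the pairs. They idealize the experiment of Li et al. (2024), whose pairs came from other models. The generation lower bound uses nearly deterministic choices and covers sampling from $\pi_{\rm ref}$ only. We have not determined the generation cost at each fixed reward range, or when sampling from updated policies is allowed. We report no experiments.

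# Appendix

## A Related works

Recent theory for learning from demonstrations includes a game-theoretic analysis of self-play (S. Li et al., 2026) and fast statistical rates for IRL (Schlaginhaufen and Kamgarpour, 2026). These works concern imitation of the demonstrator. Closer to our question, Pukdee et al. (2026a,b) show that a Bradley–Terry fit to independent chosen and rejected responses targets their log density ratio. For best-of-$N$ responses paired with independent samples, this target preserves the latent ranking. That explains why ranking is possible with unlimited data and an unrestricted class. Theorem 3.1 gives the optimal finite-sample cost.

Xu et al. (2019) learn from winners and unlabeled samples in a regression model with a known target distribution. They use the analogue of (1) and obtain consistency when the target is uniform. Their unlabeled samples all come from one distribution, whereas ours depend on the prompt. Rewriting a risk in terms of unlabeled data, as in Lemma 3.1, is also the method of du Plessis et al. (2015) and Patrini et al. (2016).

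That winning frequencies determine utilities is classical (Zermelo, 1929; Berry, 1994). Lemma 3.2 is a quantitative form of this fact with a universal constant. Chatterjee and Mukherjee (2016) sort players by wins and then smooth the observed comparison matrix. Their fast Bradley–Terry rate has a constant exponential in the range, and their estimator sees both players in each game.

Lemma 3.4 is in the spirit of the Diaconis–Graham (1977) inequality, and its proof uses the stochastic triangle inequality of Yue et al. (2012). Algorithm 2 is a minimum-distance estimator in the style of Yatracos (1985). Algorithm 3 uses the betting statistic studied by Waudby-Smith and Ramdas (2024).

## B Proofs for Section 3

### B.1 Two standard tools and the benchmark

**From probability to expectation.** For $\delta\in(0,1)$, put $D=\log(2|\mathcal R|^2/\delta)$ and $\varepsilon_\delta=D/n$. Then $\varepsilon_\delta\le(3+\log(1/\delta))\varepsilon$. Each high-probability bound below grows by a factor of at most $t$ when $\varepsilon_\delta$ is multiplied by $t\ge1$, and no estimator depends on $\delta$. Integrating the tail gives the same bound in expectation, up to a constant, with $\varepsilon$ in place of $\varepsilon_\delta$.

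**Assouad's method** (see Tsybakov, 2009). For $v\in\{\pm1\}^d$, let $Q_v$ be the law of the learner's observations and internal randomness. Let $v^g$ be $v$ with coordinate $g$ flipped.

**Lemma B.1.** *Suppose the loss under $v$ is at least $\frac1d\sum_gL_g(v_g)$, where $L_g(\pm1)$ are nonnegative functions of the observations and randomness with $L_g(1)+L_g(-1)\ge\gamma$. If ${\rm TV}(Q_v,Q_{v^g})$ averages at most $1/2$ over $v$ and $g$, then the risk averaged over $v$ is at least $\gamma/4$.*

**Proof.** We have $\mathbb E_vL_g(v_g)+\mathbb E_{v^g}L_g(-v_g)\ge\gamma(1-{\rm TV}(Q_v,Q_{v^g}))$. Average over $v$ and $g$. ∎

Given single-prompt rewards $r,s$, take $d$ equally likely copies of the prompt and let $v_g$ select $r$ or $s$ on copy $g$. Neighboring experiments have squared Hellinger distance at most $(n/d)H^2(W_r,W_s)$. By the triangle inequality, the two calibration losses on a copy sum to at least $H^2(P_r,P_s)/2$. Hence, even with $\rho$ and $\pi_{\rm ref}$ known,
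$$H^2(W_r,W_s)\le\varepsilon/4\quad\Longrightarrow\quad\text{minimax risk for Cal}\ \ge H^2(P_r,P_s)/8.\tag{3}$$

**Proof of Proposition 3.1.** Apply Markov's inequality to the square root of the likelihood ratio. A reward $s$ has likelihood at least that of $r^*$ with probability at most $e^{-n{\rm Cal}(s)/2}$. So maximum likelihood achieves ${\rm Cal}\le2\varepsilon_\delta$ with probability $1-\delta$. Also,
$${\rm Rank}(s)\le\bar{\mathbb E}|A_{r^*}-A_s|=2{\rm TV}(P_{r^*},P_s)\le2\sqrt{{\rm Cal}(s)}.$$

For the lower bounds, take two equally likely responses with $r=(0,a)$ and $s=(a,0)$, where $\tanh(a/2)=t=\sqrt\varepsilon/4$. Then $a\le1$ and $H^2(P_r,P_s)=1-\sqrt{1-t^2}\in[t^2/2,t^2]$. For any output, the two ranking losses sum to $t/2$ and the two calibration losses to at least $t^2/4$. Apply Lemma B.1 to $d$ copies. ∎

### B.2 Upper bounds for calibration

**Proof of Lemma 3.1.** We have
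$$\log\sigma\big(r(x,y_w)-r(x,y_l)\big)=r(x,y_w)-\log\big(e^{r(x,y_w)}+e^{r(x,y_l)}\big).$$
The last term depends only on $x$ and the unordered pair $\{y_w,y_l\}$. Given $x$, this pair has the law of $\{z_1,z_2\}$. ∎

**Analysis of Algorithm 1.** Let $R<\infty$. For $r\in\mathcal R$, put $h=r^*-r$ and $\omega^2=\bar{\mathbb E}(\Delta h)^2$. By Lemma 3.1, $K:=\ell(r^*)-\ell(r)$ equals $D_{\rm KL}(P_{r^*}\|P_r)$.

Let $\xi$ be one summand of the objective at $r^*$ minus the same summand at $r$, so $\mathbb E\xi=K$. The difference of the two logarithms lies between $h(x,z_1)$ and $h(x,z_2)$. Therefore
$$|\xi|\le\max_j|h(x,y)-h(x,z_j)|\le2R.$$
Since $W_{r^*}\le2\rho\,\pi_{\rm ref}$, we also get $\mathbb E\xi^2\le4\omega^2$. The empirical mean of $\xi$ is nonpositive at $r=\hat r$. Bernstein's inequality and a union bound show that, with probability $1-\delta$, the quantities belonging to $\hat r$ satisfy
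$$K\le3\omega\sqrt{\varepsilon_\delta}+3R\varepsilon_\delta.\tag{4}$$

We next bound $K$ from below. Let $p=\sigma(a)$ and $p'=\sigma(a')$ with $|a|,|a'|\le R$, and let $c=\sqrt{pp'}+\sqrt{(1-p)(1-p')}$. The squared Hellinger distance between these Bernoulli laws is
$$2(1-c)\ge1-c^2=\frac{\sinh^2((a-a')/4)}{\cosh(a/2)\cosh(a'/2)}\ge e^{-R}\sinh^2\frac{a-a'}4.$$
The function $t\mapsto\sinh^2(\sqrt t/4)$ is convex, since its power series has nonnegative coefficients. Jensen's inequality gives
$$K\ge{\rm Cal}(\hat r)\ge e^{-R}\sinh^2(\omega/4).\tag{5}$$

If $K>6R\varepsilon_\delta$, then (4) gives $K\le6\omega\sqrt{\varepsilon_\delta}$. Combining this with (5) and $\sinh t\ge t$ yields $\sinh(\omega/4)\le24e^R\sqrt{\varepsilon_\delta}$. As $e^t-1\le2\sinh t$ for $t\ge0$, we get $\omega\le4\log(1+48e^R\sqrt{\varepsilon_\delta})$. In all cases, therefore,
$${\rm Cal}(\hat r)\le24\sqrt{\varepsilon_\delta}\log\big(1+48e^R\sqrt{\varepsilon_\delta}\big)+6R\varepsilon_\delta.$$
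Concavity gives $\log(1+e^R\sqrt\varepsilon)\ge R\sqrt\varepsilon$ for $\varepsilon\le1$. Hence $\mathbb E\,{\rm Cal}(\hat r)\lesssim\sqrt\varepsilon\log(1+e^R\sqrt\varepsilon)$. ∎

**Proof of Lemma 3.2.** Run both selections with the same prompt, candidates and noises. Let $I$ and $J$ be the almost surely unique winning indices under $r$ and $s$. Then $p:=\Pr(I\ne J)\ge{\rm TV}(P_r,P_s)$.

Suppress $x$ and write $u=u_{r,s}$. If $I\ne J$, then
$$r(z_I)+G_I>r(z_J)+G_J,\qquad s(z_J)+G_J>s(z_I)+G_I.$$
Adding these gives $h(z_I)>h(z_J)$. Thus $U:=u(z_I)-u(z_J)\ge0$ almost surely.

We show that $U$ is rarely small when $I\ne J$. Fix $x$ and $t\ge0$, and put
$$\mathcal S_t=\{(y,z):h(y)>h(z),\ u(y)-u(z)\le t\}.$$
Let $j=\lfloor k/2\rfloor$, and let $\nu_r,\nu_s$ be the laws of the winners among $j$ candidates. Fix disjoint groups of $j$ indices, the first containing 1 and the second containing 2. If $I=1$ and $J=2$, then 1 is the $r$-winner of the first group and 2 is the $s$-winner of the second. The groups are independent, so exchangeability gives
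$$\Pr(I\ne J,\ U\le t\mid x)\le\frac{k(k-1)}{j^2}\,(\nu_r\otimes\nu_s)(\mathcal S_t).$$

Fix $z$. If the section $\{y:(y,z)\in\mathcal S_t\}$ is nonempty, let $y'$ maximize $h$ on it. The section lies in $\{y:h(z)<h(y)\le h(y')\}$, whose $\nu_r$-mass is $u(y')-u(z)\le t$. Also $k(k-1)/j^2\le4+2/j\le6$. Hence $\Pr(I\ne J,\ U\le t)\le6t$, and
$$\mathbb E_{W_r}u-\mathbb E_{W_s}u=\mathbb EU\ge\int_0^\infty(p-6t)_+\,dt=\frac{p^2}{12}.$$
The second inequality of the lemma holds because $0\le u\le1$. ∎

**Analysis of Algorithm 2.** The summands of $S(r,s)$ lie in $[-1,1]$ and have mean $\mathbb E_{W_r}u_{r,s}-\mathbb E_{W_{r^*}}u_{r,s}$. By Hoeffding's inequality, with probability $1-\delta$ every $S(r,s)$ is within $\tau=\sqrt{2\varepsilon_\delta}$ of its mean. On this event, Lemma 3.2 gives
$$\tfrac1{12}{\rm TV}(P_{\hat r},P_{r^*})^2-\tau\le S(\hat r,r^*)\le\max_sS(r^*,s)\le\tau.$$
So ${\rm Cal}(\hat r)\le2\sqrt{24\tau}\le12\,\varepsilon_\delta^{1/4}$. For $k=2$ the algorithm uses $3n$ generations. ∎

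### B.3 Lower bound for calibration

**Proof of Lemma 3.3.** We join two common responses by a chain of rare ones. The responses are $0,\dots,T$, with reference probabilities
$$\mu_i=q\quad(0<i<T),\qquad \mu_0=\mu_T=\tfrac12\big(1-(T-1)q\big)\in[\tfrac14,\tfrac12].$$
With $a=\log(1/q)$, set $r(0)=0$, $r(i)=a+i$ for $0<i<T$, and $r(T)=2a+T$. For $i<j$, let $p_{ij}=\sigma(r(i)-r(j))$. Since $e^{-t}/2\le\sigma(-t)\le e^{-t}$ for $t\ge0$,
$$\mu_i\mu_jp_{ij}\le q^2e^{-(j-i)},\qquad \mu_i\mu_{i+1}p_{i,i+1}\ge\frac{q^2}{8e}.\tag{6}$$

*The second reward.* Fix $h(0)=0$ and $h(T)=T$. Choose the other values of $h$ to minimize $D_{\rm KL}(P_r\|P_{r+h})$. A minimizer exists, because each unordered pair contributes a nonnegative term and the term of $\{0,i\}$ diverges as $|h(i)|\to\infty$.

Put $s=r+h$ and $p'_{ij}=\sigma(s(i)-s(j))$. By Lemma 3.1, the derivative of the divergence in $h(i)$ is $W_s(i)-W_r(i)$. Thus $W_s(i)=W_r(i)$ for $0<i<T$.

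*A conserved flow.* Define
$$f_{ij}=\mu_i\mu_j\big[\sigma(s(i)-s(j))-\sigma(r(i)-r(j))\big].$$
This is antisymmetric and has the sign of $h(i)-h(j)$. Moreover $\sum_jf_{ij}=(W_s(i)-W_r(i))/2$. This sum vanishes at interior points. Call its value $F$ at $T$, so that its value at $0$ is $-F$. For every set $C$ containing $T$ but not $0$,
$$\sum_{j\in C,\ i\notin C}f_{ji}=F.\tag{7}$$

If $h$ attained its maximum or minimum at an interior point $i$, all $f_{ij}$ would have one sign and sum to zero. Then $h$ would be constant, which it is not. So $0\le h\le T$, and both rewards have the stated range.

*Size of the flow.* Some $i$ has $h(i+1)-h(i)\ge1$. For this $i$ we have $p'_{i,i+1}\le p_{i,i+1}/2$, because $\sigma(-t-1)\le\sigma(-t)/2$ for $t\ge1$. Apply (7) to $C=\{j:h(j)\ge h(i+1)\}$. All its terms are nonnegative, so (6) gives
$$F\ge f_{i+1,i}=\mu_i\mu_{i+1}(p_{i,i+1}-p'_{i,i+1})\ge\frac{q^2}{16e}.$$
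Taking $C=\{T\}$ gives $F\le\sum_{i<T}\mu_i\mu_Tp_{iT}\le q^2$.

*The two distances.* The laws $W_r,W_s$ differ only at $0$ and $T$, by $2F$ at each. Both points have mass at least $\mu_0^2\ge1/16$. Hence $H^2(W_r,W_s)\le\chi^2\le128F^2\le128q^4$.

Now sum (7) over the $T$ sets $C=\{t,\dots,T\}$ with $1\le t\le T$. Using $p-p'\le2\sqrt p\,|\sqrt p-\sqrt{p'}|$ and Cauchy–Schwarz,
$$TF=\sum_{i<j}(j-i)\mu_i\mu_j(p_{ij}-p'_{ij})\le2\Big(\sum_{i<j}(j-i)^2\mu_i\mu_jp_{ij}\Big)^{1/2}\Big(\tfrac12H^2(P_r,P_s)\Big)^{1/2}.$$
By (6), the sum under the first root is at most $Tq^2\sum_{t\ge1}t^2e^{-t}\le2Tq^2$. Therefore $H^2(P_r,P_s)\ge TF^2/(4q^2)\ge Tq^2/(32e)^2$. ∎

**Proof of Theorem 3.2.** Section B.2 gives the upper bounds. For the lower bound, put $q=(\varepsilon/512)^{1/4}\le1/4$ and $\Lambda=R-2\log(1/q)$. Then $e^R\sqrt\varepsilon=\sqrt{512}\,e^\Lambda$.

*Case $\Lambda\ge4$.* Apply Lemma 3.3 with $T=\lfloor\frac12\min\{\Lambda,1/q\}\rfloor\ge2$. The rewards lie in $[0,R]$, and $H^2(W_r,W_s)\le\varepsilon/4$. By (3), the risk is $\gtrsim\min\{q^2\Lambda,q\}$. This is the claimed rate, since $\Lambda\asymp\log(1+e^R\sqrt\varepsilon)$.

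*Case $\Lambda<4$.* Now $e^R\sqrt\varepsilon\le C_0:=\sqrt{512}\,e^4$. Take two equally likely responses. Let the worse one win with probability $p=\sigma(-R)$ under $r$ and $p+t$ under $s$, where $t=\sqrt\varepsilon/(4C_0)$. We have $t\le p/2$, and $p+t<1/2$ because $R\ge1$. So both rewards can be placed in $[0,R]$.

The two demonstration laws differ by $t/2$ at each response and have masses at least $1/4$. Thus $H^2(W_r,W_s)\le2t^2\le\varepsilon/4$. On the other hand,
$$H^2(P_r,P_s)\ge\tfrac12\big(\sqrt{p+t}-\sqrt p\big)^2\ge\frac{t^2}{12p}\gtrsim e^R\varepsilon\ge\sqrt\varepsilon\log(1+e^R\sqrt\varepsilon).$$
Apply (3) again. ∎

### B.4 Upper bound for ranking

**Proof of Lemma 3.4.** Write $b=b_{r^*}$ and $A=A_{r^*}$. By (1) and antisymmetry,
$$\mathbb EZ^{r,s}=\bar{\mathbb E}[2b(x,y)\psi_{r,s}]=\bar{\mathbb E}[\Delta b\;\psi_{r,s}].$$
The signs of $\Delta b$ and $\Delta r^*$ agree, and $\psi_{r,r^*}\Delta r^*\le0$. This proves the first claim. It also shows that $\mathbb EZ^{r^*,s}=\bar{\mathbb E}[|\Delta b|\,|\psi_{r^*,s}|]$.

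Fix a prompt, suppress it, and write $\mu=\pi_{\rm ref}(\cdot|x)$. We claim that for all $y$ and $t\ge0$,
$$\mathbb E_{z\sim\mu}\big[|A(y,z)|\,\mathbf 1\{|b(y)-b(z)|\le t\}\big]\le4t.\tag{8}$$
Suppose $r^*(z)<r^*(y)$. We have
$$b(y)-b(z)=\tfrac12\mathbb E_{w\sim\mu}[A(y,w)+A(w,z)].$$
The integrand is always nonnegative. It is at least $A(y,z)$ when $r^*(z)\le r^*(w)\le r^*(y)$, because $\tanh$ is subadditive on $[0,\infty)$. Hence
$$A(y,z)\,\mu\{w:r^*(z)\le r^*(w)\le r^*(y)\}\le2\big(b(y)-b(z)\big).$$
Among the responses below $y$ that are counted in (8), if any, take $z$ of lowest reward. The left side above bounds their total contribution, which is therefore at most $2t$. The responses above $y$ are handled symmetrically. This proves (8).

Since $|\psi_{r^*,s}|\le|A|$, (8) yields
$$\mathbb E_z\big[|\Delta b|\,|\psi_{r^*,s}|\big]=\int_0^\infty\mathbb E_z\big[|\psi_{r^*,s}|\mathbf 1\{|\Delta b|>t\}\big]dt\ge\int_0^\infty(e_s-4t)_+\,dt=\frac{e_s^2}8.$$
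Averaging gives the second claim.

Finally, $\mathbb E[(Z^{r^*,s})^2\mid x,y]\le e_s^2+e_s/m$. The third claim follows from $W_{r^*}\le2\rho\,\pi_{\rm ref}$ and $\bar{\mathbb E}e_s\le\eta_s$. ∎

**Proof of the upper bound in Theorem 3.1.** Lemma 3.4 gives $\mathbb Ee^{V(r,r^*)}\le1$. Also $1/(1+t)\le1-t+2t^2$ for $t\ge-1/2$. Since $\lambda\le1/64$, the same lemma gives
$$\mathbb Ee^{-V(r^*,s)}\le\exp\Big[-n\Big(\frac{\lambda\eta_s^2}{16}-\frac{4\lambda^2\eta_s}m\Big)\Big].$$
By Markov's inequality and a union bound, with probability $1-\delta$ all $r,s\in\mathcal R$ satisfy
$$V(r,r^*)\le D,\qquad V(r^*,s)\ge n\Big(\frac{\lambda\eta_s^2}{16}-\frac{4\lambda^2\eta_s}m\Big)-D.$$
On this event $V(r^*,\hat r)\le\max_rV(r,r^*)\le D$. Hence $\eta_{\hat r}^2\le32\varepsilon_\delta/\lambda+64\lambda\eta_{\hat r}/m$, which implies
$${\rm Rank}(\hat r)\le\eta_{\hat r}\le\sqrt{32\varepsilon_\delta/\lambda}+64\lambda/m.$$
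Substituting $\lambda$ gives $\mathbb E\,{\rm Rank}(\hat r)\lesssim\sqrt\varepsilon+(\varepsilon/m)^{1/3}$.

If $N\ge n$, then $mn\ge N/2$ and the bound follows. If $N<n$, use $N$ demonstrations with $m=1$, and note that $\sqrt{d/N}\le(d/N)^{1/3}$. ∎

### B.5 Lower bound for ranking

**Proof of the lower bound in Theorem 3.1.** The term $\sqrt{d/n}$ follows from Proposition 3.1. For the other term, we give each response a partner of adjacent rank. A demonstration will be almost useless until its partner has been generated.

*Construction.* Put $B=\lceil(N/d)^{1/3}\rceil$, $q=1/(4B)$ and $L=n+1$. Then
$$q\le\tfrac14,\qquad q^3N\le d/64,\qquad q\ge\tfrac18(d/N)^{1/3}.$$
Prompts are uniform on $[d]\times[M]$, and the first coordinate of a prompt is its *group*. The responses are a symbol $\bot$ and the pairs $(j,t)\in[B]\times[L+1]$. We call $j$ the *block*.

For each prompt $x$ and block $j$, draw an independent offset $O_{x,j}$ uniformly from $[L]$. Let $\pi_{\rm ref}(\cdot|x)$ give mass $1/2$ to $\bot$, and mass $q$ to each of the two partners $(j,O_{x,j})$ and $(j,O_{x,j}+1)$ in every block. For $v\in\{\pm1\}^d$ and $x$ in group $g$, define
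$$r_v(x,\bot)=0,\qquad r_v(x,(j,t))=\Gamma\big((L+2)j+v_gt\big).$$
These $2^d$ rewards do not depend on the offsets. They all put $\bot$ last and order the blocks in the same way. The sign $v_g$ determines the order within each block. It suffices to bound the risk averaged over $v$ and the offsets.

*An idealized experiment.* Choose $M\ge2n$ and $\Gamma\ge2$ so large that $n^2/M+ne^{-\Gamma}\le q/64$. Suppose the demonstration prompts are drawn without replacement and the better response always wins. This changes the joint law of offsets and data by at most $q/64$ in total variation. Since ${\rm Rank}\le1$, it changes the risk by at most $q/64$. We work in this experiment, keeping the original loss.

For a demonstration $y_i=(j_i,t_i)$, call $\tau_i=t_i-O_{x_i,j_i}\in\{0,1\}$ its *hidden bit*. Give the learner every offset except these $O_{x_i,j_i}$. This can only help it.

Let $F_j\ge1/2$ be the reference mass below block $j$. The worse partner in that block is the winner with probability $q(2F_j+q)$, and the better one with probability $q(2F_j+3q)$. So the law of the winning block does not depend on $v$ or the offsets. Given the prompts and winning blocks, the hidden bits are independent of one another and of the offsets. For a prompt in group $g$,
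$$\Pr(\tau_i=1\mid j_i=j)=\tfrac12+v_g\theta_j,\qquad \theta_j=\frac q{4(F_j+q)}\le\frac q2.$$
The KL divergence between the two possible laws of a bit is
$$2\theta_j\log\frac{1+2\theta_j}{1-2\theta_j}\le\frac{8\theta_j^2}{1-2\theta_j}\le3q^2.\tag{9}$$

*Information.* A hidden bit can be exposed in two ways.

1. It is exposed at the start if $t_i\in\{1,L+1\}$. This has probability $1/L$ for either value of $\tau_i$. Otherwise $t_i$ is uniform on $\{2,\dots,L\}$, again for either value.
2. It is exposed when a generation at $x_i$ returns the partner of $y_i$. Each generation there does so with probability $q$, for either value of $\tau_i$. All other possible outcomes and their probabilities are already known to the learner.

Thus, given the history, the unexposed bits keep their original independent laws. Apart from the values of newly exposed bits, each observation has a conditional law that does not depend on $v$. Under any adaptive strategy, the expected number of exposed bits is at most $n/L+qN$. Flipping $v_g$ affects only bits in group $g$, so the chain rule and (9) give
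$$\sum_{g=1}^dD_{\rm KL}(Q_v\|Q_{v^g})\le3q^2(n/L+qN)\le\frac3{16}+\frac{3d}{64}\le\frac d4.$$
By the inequalities of Pinsker and Jensen, ${\rm TV}(Q_v,Q_{v^g})$ averages less than $1/2$.

*Loss.* Count only comparisons between partners, and only at prompts absent from the demonstrations. These prompts make up at least half of each group. Their offsets were revealed, so for either value of $v_g$ the counted loss is a function of the learner's observations and randomness.

At each such prompt, the ordered pairs of partners have total mass $2Bq^2=q/2$. On each pair, the losses under $v_g=1$ and $v_g=-1$ sum to $\tanh(\Gamma/2)\ge1/2$. Lemma B.1 therefore applies with $\gamma=q/8$ and gives risk at least $q/32$. In the original experiment the risk is at least
$$\frac q{64}\ge\frac1{512}\Big(\frac dN\Big)^{1/3}.$$
This completes the proof of Theorem 3.1. ∎
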